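# Bounded-Region Invariants for Doubly-Unbounded Agreement-Based Systems: Decidability and Exact Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed agreement-based (DAB) system is *doubly-unbounded* when neither its number of processes nor its data domain is bounded. Wagner, Jaber and Samanta verify such systems by finding a *bounded region*, a part of the state that holds only boundedly many distinct values. Their search for a region may fail. Can one decide whether a safety proof made of bounded regions exists, and when must a safe system have one?

We address both questions for anonymous processes with $k$ scalarset variables. As proofs we take *region invariants*: inductive invariants that name finitely many global values and never relate any other values across processes. Their existence is decidable. It is complete for the fast-growing class $\mathbf F_{\omega^{k+1}}$ for every fixed $k$, and for $\mathbf F_{\omega^\omega}$ when $k$ is part of the input. If receivers never block, and no guard or error condition requires two data values to be equal, then every safe system has a region invariant. Parameterized safety of these systems is therefore decidable for any number of variables, with the same exact complexity.

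## 1 Introduction

Treating consensus and leader election as primitives makes it possible to verify some distributed services automatically for all numbers of processes [12]. Wagner, Jaber and Samanta [22] carry this approach to unbounded data. They separate a bounded set of globally known values from the values that are local to a process, and rename the latter in each process separately, by a *component-wise permutation*.

Their static analysis combines three kinds of facts: a set of variables holds at most $\rho$ distinct values, a location holds at most one process, and two regions are never occupied together. When the analysis fails, the user does not learn whether a more careful combination of such facts would have proved the system safe.

In this paper, we define *region invariants*, which include all positive Boolean combinations of these facts, and we determine how hard it is to find one. We consider anonymous processes whose data can only be input, copied, sent and compared for (dis)equality. Three ideas are involved.

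***Collapsing.*** Order global states by deleting processes and by identifying values that no remaining process holds together. This is a well-quasi-order, and its downward-closed sets are exactly the sets described by bounded regions.

***Mismatch-Only Systems.*** A system that acts on evidence that two values differ, but never on evidence that they are equal, is monotone for this order, provided its receivers do not block.

***Unreliable Forests.*** Such a system can use $k$ variables per process to store a forest of height $k+1$. The storage is unreliable, but every fault makes the forest smaller in a fixed well-order. This suffices for tight lower bounds.

Our contributions are as follows.

1. **Inference (Sec. 4).** The existence of a region invariant is decidable in $\mathbf F_{\omega^{k+1}}$, with arbitrary (dis)equality guards and blocking receivers. The weakest region invariant is computable when one exists.
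2. **Completeness (Sec. 5).** A mismatch-only system is safe if and only if it has a region invariant.
3. **Lower Bounds (Sec. 6).** Inference and mismatch-only safety are both $\mathbf F_{\omega^{k+1}}$-hard. For $k\ge1$, the necessary region bounds, domain cutoffs and process cutoffs can grow at the same rate.

## 2 Illustrative Overview

***Lazy Register.*** Consider a replicated register whose replicas may fall one decision behind. A process is in location `Synced` (initially) or `Lagging`, and has variables `val` and `req`.

| Event | Effect |
|---|---|
| `request` | One process stores a value from the environment in `req`. |
| `undo` | One process copies `val` to `req`. |
| `decide` | The `req` of one process is agreed on. Each `Lagging` process stores it in `val` and becomes `Synced`. Each `Synced` process either stores it, or keeps its `val` and becomes `Lagging`. |
| `catchup` | A `Synced` process sends `val` to a `Lagging` one, which stores it and becomes `Synced`. |

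The safety property is that no three processes have pairwise different values in `val`.

***A Region Invariant.*** Through `undo`, arbitrarily many old decisions can remain in the system and be proposed again. The safety proof can ignore them. It says that there are two values $a,b$ such that every local state (location, `val`, `req`) has one of the forms

$$(\texttt{Synced},a,*),\quad(\texttt{Synced},a,a),\quad(\texttt{Lagging},b,*),\quad(\texttt{Lagging},b,b),$$

up to finitely many variants for the default value. The *names* $a,b$ are global. The *wildcard* $*$ is filled in by each process separately.

***What the Results Add.*** Lazy Register never tests for equality and never blocks a sender. By Theorem 2, these syntactic features alone guarantee that, if it is safe, it has an invariant of this general shape. Theorem 1 finds one without being told how many names to use.

## 3 Problem Definition

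### 3.1 DAB Systems

We use a core of the Mercury language [12, 22], without variables that store process identifiers. Fix an infinite scalarset [11] $\mathbb D$ of *values* and a default $\bot\notin\mathbb D$.

***Programs.*** A program $P$ has data variables $x_1,\dots,x_k$ and finitely many locations, events and handlers. One location is initial.

An *event* has one or more *acting roles*, one *reaction*, and finitely many payload fields. The source of each field is either a variable of an acting role or the environment.

A *handler* belongs to an acting role or a reaction. It has a source location, a guard, an update and a target location. Its *terms* are the variables, the payload fields and $\bot$. The guard is a conjunction of equalities and disequalities between terms. The update assigns terms to variables in parallel.

***Semantics.*** A local state is a location with a tuple in $(\mathbb D\cup\{\bot\})^k$. A global state $q$ is a finite tuple of local states $q[i]$. It is initial if every process is in the initial location and holds only $\bot$.

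A transition selects an event and distinct processes for its acting roles. The payload is filled from its sources, with the environment supplying arbitrary elements of $\mathbb D\cup\{\bot\}$. Each selected process runs an enabled handler for its role, and every other process runs an enabled handler for the reaction. If some process has none, the transition is blocked.

Thus a broadcast has one acting role, and pairwise communication has two and a trivial reaction. A `partition` has one role per winner, and a `consensus` has one role per decided proposal. Participation is recorded in locations.

***Specifications.*** A specification $\Phi$ is a finite list of error conditions. Each says that there are distinct processes, in given locations, whose variables satisfy a given conjunction of (dis)equalities. Let $\mathit{Err}$ be the set of states meeting some condition. The instance $\langle P,\Phi\rangle$ is *safe* if no initial state, with any number of processes, reaches $\mathit{Err}$. We write $s$ for the size of the instance.

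Safety is undecidable even for $k=0$. Indeed, the number of processes in a location is a counter, and a missing reaction tests it for zero.

**Definition 1.** An instance is *mismatch-only* if (i) every equality in a guard or error condition has $\bot$ on one side, and (ii) every location has, for every event, a reaction handler with guard *true*.

### 3.2 The Region Inference Problem

Let $K$ be a finite set of *names*. A *pattern* is a location with a $k$-tuple of entries, each of which is $\bot$, a name, or one of the *wildcards* $*_1,\dots,*_k$. Its *dimension* is its number of distinct wildcards.

Let $\eta:K\to\mathbb D$ be a valuation, not necessarily injective. An *$\eta$-instance* of a pattern replaces each name $a$ by $\eta(a)$ and each wildcard by a value, so that distinct symbols of the pattern receive distinct values.

**Definition 2.** A *template* $R=(K,B,\Pi)$ consists of a finite set $K$ of names, a finite multiset $B$ of patterns without wildcards, and a finite set $\Pi$ of patterns. A global state lies in $[\![R]\!]$ if, for some $\eta$, each process can be assigned to an element of $B$ or $\Pi$ of which it is an $\eta$-instance, with no element of $B$ used twice.

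**Definition 3.** A *region invariant* of $\langle P,\Phi\rangle$ is a finite union of sets $[\![R]\!]$ that contains the initial states, is closed under transitions, and is disjoint from $\mathit{Err}$. The *region inference problem* asks whether one exists.

The number of names plays the role of the bound $\rho$ of [22], and $B$ describes bounded groups such as servers or elected committees.

### 3.3 Fast-Growing Complexity

We follow Schmitz [19]. Let $F_0(x)=x+1$, $F_{\alpha+1}(x)=F_\alpha^{x+1}(x)$ and $F_\lambda(x)=F_{\lambda(x)}(x)$, with the standard fundamental sequences. In particular,

$$F_{\omega^{k+1}}(x)=F_{\omega^k\cdot(x+1)}(x),\qquad F_{\omega^\omega}(x)=F_{\omega^{x+1}}(x).$$

The functions $F_{g,\alpha}$ are defined likewise, with $g$ in place of $F_0$. The class $\mathscr F_{<\alpha}$ consists of the functions computable in time bounded by a finite iterate of some $F_\beta$ with $\beta<\alpha$. The class $\mathbf F_\alpha$ consists of the problems decidable in time $F_\alpha\circ p$ for some $p\in\mathscr F_{<\alpha}$. Thus $\mathbf F_\omega$ is Ackermannian time. All our reductions are elementary.

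The *norm* $\|\alpha\|$ is the largest coefficient in the Cantor normal form of $\alpha$, including those inside exponents.

**Fact 1** ([18, Thm. 3.3], restated for $F_{g,\beta}$)**.** Let $g$ be strictly increasing with $g(x)>x$, and let $n\ge\|\omega^\beta\|$. A sequence $\omega^\beta>\alpha_0>\alpha_1>\cdots$ with $\|\alpha_i\|\le g^i(n)$ has at most $F_{g,\beta}(n)$ terms $\alpha_i$. For $g(x)=x+1$, the longest one has exactly $F_\beta(n)-n$ terms.

**Fact 2** ([19, Secs. 4 and 2.3.2])**.** Let $\omega\le\alpha\le\omega^\omega$.

- (a) If $g(x)=2^x$ and $e,e'$ are monotone and elementary, then $e\circ F_{g,\alpha}\circ e'\le F_\alpha\circ p$ for some $p\in\mathscr F_{<\alpha}$.
- (b) Halting is $\mathbf F_\alpha$-complete for deterministic Minsky machines $\mathcal C$ whose counters always sum to at most $F_\alpha(|\mathcal C|)$.

## 4 Inferring Region Invariants

**Theorem 1.** *Region inference is in $\mathbf F_{\omega^{k+1}}$ for each fixed $k$, and in $\mathbf F_{\omega^\omega}$ when $k$ is part of the input. If a region invariant exists, there is a largest one, and templates for it can be computed.*

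We first characterize finite unions of templates by an order, and then run a backward search over that order.

### 4.1 Collapsing and Splitting

***The Collapse Order.*** A function $f:\mathbb D\to\mathbb D$ acts on local states, fixing locations and $\bot$. Write $q\sqsubseteq r$ if there are such an $f$ and an injection $\iota$ from the processes of $q$ to those of $r$ with $f(r[\iota(i)])=q[i]$ for all $i$.

Write $q\preceq r$ if, in addition, $f$ is injective on the values of each single $r[\iota(i)]$. In the language of [22], $q$ is then obtained from $r$ by deleting processes and applying a component-wise permutation whose components agree on shared values. Both relations are quasi-orders. Unless stated otherwise, "above", "upward" and "downward" refer to $\preceq$.

***Children of a Template.*** Let $R=(K,B,\Pi)$, let $m\in\mathbb N$, and put $M=(k+1)m$. An *$m$-child* of $R$ results from one of the following operations.

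- (a) Merge two names.
- (b) Delete one element of $B$.
- (c) Remove a pattern of dimension $0$ from $\Pi$, and add $M$ copies of it to $B$.
- (d) Add $kM$ new names, and replace some $\pi\in\Pi$ of positive dimension by all patterns obtained by substituting a name, old or new, for one wildcard of $\pi$.

**Lemma 1.** *Let $q\in[\![R]\!]$ have $m$ processes. Every $r\in[\![R]\!]$ with $q\not\preceq r$ lies in $[\![R']\!]$ for some $m$-child $R'$ of $R$.*

*Proof.* Fix a valuation $\eta$ and an assignment witnessing $r\in[\![R]\!]$, and suppose that $r$ lies in no child. We show $q\preceq r$.

If two names had the same value, no process would be assigned to a pattern containing both, and $r$ would lie in the child merging them. So $\eta$ is injective. By (b), every element of $B$ is used.

Call a set of processes *independent* if the sets of values that fill their wildcards are pairwise disjoint and avoid $\eta(K)$. We claim that each $\pi\in\Pi$ has $M$ independent processes assigned to it. In dimension $0$, independence is vacuous and the claim follows from (c).

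Suppose the claim fails for some $\pi$ of positive dimension. Take a maximal independent set of processes assigned to $\pi$. It has fewer than $kM$ wildcard values. Extend $\eta$ so that the new names in (d) cover these values. By maximality, every process assigned to $\pi$ now fills some wildcard with the value of a name. It is therefore an instance of one of the patterns replacing $\pi$. So $r$ lies in a child, a contradiction.

Now fix a valuation $\eta_q$ and an assignment witnessing $q\in[\![R]\!]$. If process $i$ of $q$ is assigned to an element of $B$, let $\iota(i)$ be the process of $r$ assigned to that element. If it is assigned to $\pi\in\Pi$, choose $\iota(i)$ among the $M$ independent processes for $\pi$. Each earlier choice coincides with at most one candidate and shares wildcard values with at most $k$. Hence the choices can be made distinct and jointly independent.

Let $f$ send $\eta(a)$ to $\eta_q(a)$, and the value of each wildcard in $r[\iota(i)]$ to the value of that wildcard in $q[i]$. This is well defined because $\eta$ is injective and the chosen processes are independent. It maps $r[\iota(i)]$ injectively to $q[i]$, since both are instances of the same pattern. ∎

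***A Termination Measure.*** Using the natural sum $\oplus$ of ordinals, define for a template $R$ and a finite list $\mathcal R$ of templates

$$\mathrm{rk}(R)=\bigoplus_{\pi\in\Pi}\omega^{\dim\pi},\qquad w(R)=|K|+|B|,\qquad o(\mathcal R)=\bigoplus_{R\in\mathcal R}\omega^{\mathrm{rk}(R)}\cdot\big((w(R)+1)!\big)^2 .$$

Then $o(\mathcal R)<\omega^{\omega^{k+1}}$. To *split $R$ by $q$* is to replace $R$ in the list by its $m$-children, where $q$ has $m$ processes.

Splitting strictly decreases $o$. Children of kinds (c) and (d) have smaller rank. With $w=w(R)$, there are at most $w^2$ children of kinds (a) and (b). Each has rank at most $\mathrm{rk}(R)$ and coefficient $(w!)^2$, and $w^2(w!)^2<((w+1)!)^2$.

Let $R_\top$ have $K=B=\emptyset$ and all patterns without names in $\Pi$. Then $[\![R_\top]\!]$ contains every state.

**Lemma 2.** *A set of global states is a finite union of templates if and only if it is downward closed.*

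*Proof.* If $r\in[\![R]\!]$ under $\eta$, and $q\preceq r$ through $f$, then $q\in[\![R]\!]$ under $f\circ\eta$.

Conversely, let $I$ be downward closed, and start from the list $(R_\top)$. While some listed template contains a state $q\notin I$, split it by $q$. No state of $I$ is above $q$, so by Lemma 1 the list still covers $I$. Since $o$ decreases, the process stops, and the union is then exactly $I$. ∎

The three kinds of facts from Sec. 1, stated for location–variable pairs, are downward closed. So are their unions and intersections. Lemma 2 therefore shows that region invariants can express all of them.

A sequence $q_0,q_1,\dots$ is *bad* if $q_i\not\preceq q_j$ whenever $i<j$. Splitting along such a sequence bounds its length.

**Lemma 3.** *Bad sequences are finite. Moreover, there is a monotone elementary function $E$, independent of $k$, with the following property. Let $g(x)=2^x$ and $\beta\in\{\omega^{k+1},\omega^\omega\}$. A bad sequence in which $q_i$ has at most $(i+1)s$ processes has at most $F_{g,\beta}(E(s))$ terms.*

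The proof is in App. A.1.

### 4.2 The Inference Procedure

*Proof of Theorem 1.* Write $\uparrow$ for upward closure and $\mathrm{Pre}$ for one-step predecessors. Put

$$U_0={\uparrow}\mathit{Err},\qquad U_{i+1}=U_i\cup{\uparrow}\mathrm{Pre}(U_i).$$

We claim that $U_i$ is the upward closure of its *basis*, by which we mean its members with at most $(i+1)s$ processes.

For $U_0$, keep only the processes that meet an error condition. For the induction step, suppose $r\to r'\succeq q$ with $q$ in the basis of $U_i$. Delete from $r$ and $r'$ all processes except the acting ones and those used to embed $q$. Deleting reacting processes preserves a transition. So $r$ is above a member of $\mathrm{Pre}(U_i)$ with at most $(i+2)s$ processes.

Up to renaming of values, the bases are finite, and this argument computes each from the previous one by exhaustive search. Whenever $U_i\ne U_{i-1}$, choose a basis element $q_i\in U_i\setminus U_{i-1}$, where $U_{-1}=\emptyset$. These states form a bad sequence. Hence $U_{L+1}=U_L$ for some $L$ within the bound of Lemma 3. The computation takes time elementary in $L+s$, so Fact 2(a) gives the stated time bounds.

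Let $I$ be the complement of $U_L$. It is downward closed, closed under transitions, and disjoint from $\mathit{Err}$. By induction on $i$, any set with these three properties is disjoint from $U_i$, and hence is contained in $I$. By Lemma 2, a region invariant exists exactly when $I$ contains all initial states, and $I$ is then the largest one. A state below an initial state is initial, so it suffices to check that no basis element of $U_L$ is initial.

Finally, the splitting in Lemma 2 is effective for $I$. A template, being downward closed, meets $U_L$ exactly when it contains a basis element, and this can be tested. ∎

## 5 Completeness for Mismatch-Only Systems

**Theorem 2.** *A mismatch-only instance is safe if and only if it has a region invariant. If it is unsafe, some error execution uses at most $F_{\omega^{k+1}}(p(s))$ processes and values, where $p\in\mathscr F_{<\omega^{k+1}}$ depends only on $k$.*

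*Proof.* We first show that $q\sqsubseteq r$ and $q\to q'$ imply $r\to r'$ for some $r'\sqsupseteq q'$.

Let $\iota,f$ witness $q\sqsubseteq r$. By changing $f$ outside the values of $r$, we may assume that it is onto. Give the acting roles to the $\iota$-images of the acting processes, and let the environment supply $f$-preimages of what it supplied in $q\to q'$. Then $f$ maps the new payload to the old one.

Let process $\iota(i)$ run the handler that $i$ ran. Its guard holds, because $f(u)\neq f(v)$ implies $u\ne v$, and $f(u)=\bot$ implies $u=\bot$. Updates commute with $f$. The remaining processes run unguarded reactions. This gives $r'$.

The same two implications show that $\mathit{Err}$ is upward closed for $\sqsubseteq$. So the set of states that reach $\mathit{Err}$ within $i$ steps is upward closed for $\sqsubseteq$, and hence for $\preceq$. By induction it equals $U_i$. Thus the instance is safe exactly when $U_L$ contains no initial state, which is the condition for a region invariant.

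If the instance is unsafe, the basis of $U_L$ contains an initial state. It has at most $(L+1)s$ processes and reaches $\mathit{Err}$ within $L$ steps, each of which introduces at most $s$ values. Lemma 3 and Fact 2(a) give the bound. ∎

## 6 Matching Lower Bounds

**Theorem 3.** *For every fixed $k\ge0$, region inference and safety of mismatch-only instances are both $\mathbf F_{\omega^{k+1}}$-complete. When $k$ is part of the input, both are $\mathbf F_{\omega^\omega}$-complete.*

**Theorem 4.** *Fix $k\ge1$. For each $n$ there are two mismatch-only instances with $k$ variables and size polynomial in $n$, such that:*

1. *the first is unsafe, and each of its error executions uses at least $F_{\omega^{k+1}}(n)$ processes and at least as many values;*
2. *the second is safe, and each of its region invariants uses a template with at least $F_{\omega^{k+1}}(n)$ names.*

We use the scheme developed for lossy machines by Chambart and Schnoebelen [5, 21]. A program computes a large budget, simulates a counter machine within it, and then undoes the first computation to check that nothing was lost. Our task is to do this with $k$ variables and no equality tests.

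### 6.1 Counting with Forests

Fix $b\ge1$. A *forest* $T$ is a sequence of $b$ ordered trees, with roots at depth $0$ and all nodes at depth at most $k+1$. Let $|T|$ count its non-root nodes, and let $\mathbf 0$ be the forest that has none.

Order forests lexicographically by their sequences of out-degrees in preorder. For trees, this means comparing first the numbers of children of the roots, and then the subtrees from left to right. By induction on the height, this is a well-order.

***The Potential.*** For $z\in\mathbb N$, put $N=|T|+z$ and define

$$h(T,z)=N+\max\{L:\ T=T_0>T_1>\dots>T_L,\ \ |T_i|\le N+i\text{ for all } i\}.$$

The maximum exists by König's lemma. This definition follows the norm-based hierarchies of [4].

***The Step Function.*** For $T\ne\mathbf 0$, let $u$ be the last node in preorder that has a child. Its children are leaves. Delete the last of them to obtain $T^-$. Let $v$ be the first node after $u$ in the preorder of $T^-$ that has depth at most $k$. Define

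$$\mathrm{step}(T,z)=\begin{cases}(T^-\text{ with }z+2\text{ leaves attached to }v,\ \ 0)&\text{if }v\text{ exists},\\ (T^-,\ z+2)&\text{otherwise.}\end{cases}$$

**Lemma 4.**

1. *$h(\mathbf 0,z)=z$.*
2. *If $T'\le T$ and $|T'|+z'\le|T|+z$, then $h(T',z')\le h(T,z)$.*
3. *If $T\ne\mathbf 0$, then $h(\mathrm{step}(T,z))=h(T,z)$.*

*Proof.* Part 1 holds because $\mathbf 0$ is the least forest. For part 2, replace the first term of a sequence for $(T',z')$ by $T$.

For part 3, $h(T,z)$ is the maximum of $h(T_1,N+1-|T_1|)$ over all $T_1<T$ with $|T_1|\le N+1$. By part 2, the largest such $T_1$ attains the maximum. All degrees after $u$ are zero. So the largest $T_1$ agrees with $T$ before $u$, lowers the degree of $u$ by one, and gives the next node that may have children as many as the size bound allows. That number is $N+1-(|T|-1)=z+2$. This is the definition of step. ∎

**Lemma 5.** *Let $n\ge3(k+1)$ and $b=n+1$. Let $T_*$ consist of the roots and of $n+2$ leaves attached to the first root. Let $z_*=2n(n+2)^{k+1}$. Then $h(T_*,z_*)\ge F_{\omega^{k+1}}(n-1)$.*

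The proof is in App. A.2.

### 6.2 Storing Forests in Processes

***Instructions.*** A first event makes one process the *controller* and all others *idle*. The controller acts in every later event and keeps a program counter in its location. It can:

- *input* a value into one of its variables;
- *pick* a process in a given location and move it, which is called *consuming* it if it moves to a dead location;
- *create* a process in a given location from an idle one, with values sent by the controller or the picked process;
- *move* all processes from one location to another, or *kill* them all;
- *filter* some locations: the picked process sends $y=x_d$, and each process in those locations either stays, under guard $x_d\ne y$, or leaves, under guard *true*.

All other reactions do nothing and have guard *true*, so the program is mismatch-only. The number of processes in a location is a counter that supports increment, blocking decrement and reset.

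***Encodings.*** Give each node of depth $1,\dots,k$ a *label* in $\mathbb D$. The *address* of a node of depth $d\ge1$ lists the labels at depths $1,\dots,\min(d,k)$ on the path to it. A *token* of the node is a process whose first variables hold this address. Its location records its kind, the node's depth, and the index of its root.

An *encoding* of $T$ has exactly one *node token* for each non-root node. Each node of depth $1,\dots,k$ also has at most one *order token* per later sibling. The encoding is *perfect* if the labels are distinct and no order token is missing.

***The Writer.*** The writer receives the bracket word of a forest and keeps the current address in the controller's variables. It keeps the node tokens of the children of each open node in a separate location, one per depth, until that node closes.

When a node of depth $1\le d\le k$ opens, the writer inputs $x_d$. It then picks node tokens of earlier siblings, each at most once, and creates an order token for each one picked. To ensure "at most once", picked tokens wait in a marked location and are moved back together. Finally it creates the new node token. At depth $k+1$ it only creates the node token.

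The result is always an encoding. Given enough idle processes, it can be perfect.

***The Reader.*** While tokens are being read, their locations also record a *level* in $\{1,\dots,k+1\}$. The command `sweep(d)` picks node tokens of depth $d$ at level $d$, each at most once, and runs its body for each. It then kills those it did not pick.

For each root in turn, the reader moves the tokens below that root to level 1, emits "(", calls `Read(1)`, and emits ")".

```
Read(d):
  repeat any number of times:
    consume a node token of depth d at level d
    emit "("
    if d ≤ k:
      move all tokens at level d, except node tokens of depth d, to level d+1
      sweep(d): filter level d+1 by x_d; tokens that leave return to level d
      sweep(d): consume an order token of depth d at level d+1
      Read(d+1)
    emit ")"
  kill all tokens at level d
```

The recursion has bounded depth, so it fits in the program counter. A completed run of the reader leaves none of the tokens it started with.

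**Lemma 6.** *Every completed run of the reader on an encoding of $T$ emits a forest $T'$ with $T'\le T$ and $|T'|\le|T|$. On a perfect encoding, some run emits $T$.*

*Proof.* Each emitted non-root node consumes a node token, so $|T'|\le|T|$. On a perfect encoding, take children from left to right, sweep exhaustively, and let each filter keep every token it can. This emits $T$.

For a node $u$, let $t_u$ be its subtree, and let $\mathrm{tok}(u)$ be the set of tokens of its proper descendants. The inequality $T'\le T$ follows by applying the next claim to each root.

*Claim.* Let $u$ have depth $d-1$. Suppose `Read(d)` starts with level $d$ contained in $\mathrm{tok}(u)$ and with all higher levels empty. Let $t'$ be the tree whose immediate subtrees it emits. Then $t'\le t_u$. If $t'=t_u$, the call consumes all of $\mathrm{tok}(u)$.

We use downward induction on $d$. For $d=k+1$, the set $\mathrm{tok}(u)$ has one token per child, and the claim is immediate.

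Let $d\le k$, and let $u_1,\dots,u_m$ be the children of $u$. Each iteration consumes the node token of a child. If there are fewer than $m$ iterations, then $t'<t_u$ whatever else happens. So assume there are $m$. Then all $m$ node tokens are present at the start and none is killed. Hence every sweep picks all those not yet consumed.

Suppose the first $i-1$ iterations emitted $t_{u_1},\dots,t_{u_{i-1}}$ and consumed all tokens of these subtrees. Iteration $i$ consumes the node token of some $u_j$ with $j\ge i$.

The first sweep sends the label of every other remaining child $u_l$. Each token in the subtree of $u_l$ holds that label in $x_d$, so it cannot stay at level $d+1$. Thus level $d+1$ retains only tokens from the subtree of $u_j$.

The second sweep therefore consumes $m-i$ order tokens of $u_j$. There are at most $m-j$ of them. So $j=i$, and all of them are consumed.

Level $d+1$ is now contained in $\mathrm{tok}(u_i)$, and the induction hypothesis applies to the recursive call. If that call yields a tree smaller than $t_{u_i}$, then $t'<t_u$. Otherwise it yields $t_{u_i}$ and consumes $\mathrm{tok}(u_i)$, and we continue with iteration $i+1$. This proves the claim. ∎

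Note that the proof allows labels to coincide. It also allows the descendants of a killed node to be misread as descendants of its siblings: the order gives more weight to the lost child than to anything that happens below.

### 6.3 The Reduction

***Passes.*** A *pass* feeds the reader's output through a finite transducer into the writer, which uses separate locations. It then moves the new tokens to the locations of the old ones.

Consider the relation that maps $T\neq\mathbf 0$ to $T^-$ with any number of leaves attached to $v$, if $v$ exists. A nondeterministic finite transducer $\tau$ computes it on bracket words. It guesses $u$, the deleted child and $v$, and checks these guesses using the depth, the root index and finitely many flags. Exchanging its input and output gives a transducer $\tau^{-1}$.

Let $z$ be a counter. Each of the following two operations first guesses whether $v$ exists. The transducer verifies the guess.

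- **Forward.** Add 2 to $z$. Run a pass with $\tau$, decrementing $z$ for each leaf attached to $v$. If $v$ exists, reset $z$.
- **Backward.** If $v$ exists, reset $z$. Run a pass with $\tau^{-1}$, incrementing $z$ for each leaf removed from $v$. Subtract 2 from $z$.

Neither operation increases $h$. To see this, suppose it starts with an encoding of $T$ and counter value $z$, and reads $T'$. Lemmas 6 and 4 give $h(T',z)\le h(T,z)$. Forward produces $\mathrm{step}(T',z)$, possibly with fewer leaves at $v$. Backward produces a pair whose step is $(T',z)$ or $(T',0)$. In both cases Lemma 4 bounds the new potential by $h(T',z)$.

With perfect encodings, Forward can perform any step exactly, and Backward can undo any step exactly.

*Proof of Theorem 3.* By Theorems 1 and 2, it suffices to prove hardness of mismatch-only safety.

Let $\mathcal C$ be a machine as in Fact 2(b), with $\alpha=\omega^{k+1}$. Take $n=\max(|\mathcal C|+1,\,3(k+1))$ in Lemma 5, and put $H=h(T_*,z_*)$. Then $H\ge F_{\omega^{k+1}}(|\mathcal C|)$. The controller runs these phases, blocking if a check fails.

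1. Write $T_*$ and set $z$ to $z_*$.
2. Run Forward any number of times. Then run the reader and check that it emits $\mathbf 0$.
3. Simulate $\mathcal C$. An increment takes a unit from $z$, a decrement returns one, and a successful zero test is replaced by a reset. If $\mathcal C$ halts, move the contents of its counters to $z$.
4. Starting from the empty encoding of $\mathbf 0$, run Backward any number of times.
5. Run the reader and check that it emits $T_*$. Subtract $z_*$ from $z$, and enter the error location.

Suppose $\mathcal C$ halts. With enough processes, exact steps lead to $(\mathbf 0,H)$. The simulation fits in this budget, and undoing the steps leads to the error.

Conversely, consider an error execution. Measure it by $h$ outside phase 3, and by the sum of $z$ and the counters of $\mathcal C$ inside phase 3. By Lemma 4(1), the two measures agree at the boundaries. The measure starts at $H$ and never increases. By Lemmas 6 and 4(2), phase 5 succeeds only if it is still at least $H$. So every reset in phase 3 was applied to an empty counter, and $\mathcal C$ halts.

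The construction is polynomial for fixed $k$ and elementary in general, and the classes $\mathbf F_\alpha$ are closed under complement. For $\alpha=\omega^\omega$, take $k=|\mathcal C|$, since then $F_{\omega^{k+1}}(|\mathcal C|)=F_{\omega^\omega}(|\mathcal C|)$. ∎

*Proof of Theorem 4.* Use Lemma 5 with parameter $\max(n+1,3(k+1))$, so that $H\ge F_{\omega^{k+1}}(n)$. Replace phase 3 by the following.

- **3a.** Any number of times, decrement $z$ and create a process in location `Hold` with an input value in $x_1$. Then reset $z$.
- **3b.** Any number of times, consume a process in `Hold`, filter `Hold` by its value, and increment $z$. Processes that leave are killed.

After 3b, $z$ is at most the number of distinct values in `Hold` after 3a, and it can equal that number. So the measure does not increase across these phases. As before, the error is reachable, and every error execution has $H$ distinct values in `Hold` after 3a. This proves part 1.

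For part 2, insert one more decrement of $z$ after 3b. The measure then drops below $H$, so the instance is safe.

Let $q$ be the state after 3a in an error execution of the first instance. It is reachable in the second, so it lies in some template $R$ of any region invariant. Suppose $R$ has fewer than $H$ names. Then some process in `Hold` is assigned to a pattern of $\Pi$ with a wildcard in $x_1$. Add another instance of this pattern, with new wildcard values. The resulting state is still in $[\![R]\!]$ and has $H+1$ distinct values in `Hold`. From it, phase 3b and the extra decrement can leave $z=H$, and the error is reachable. This contradicts the definition of a region invariant. ∎

## 7 Related Work

***Bounded Regions and Symmetry.*** Bounded regions and component-wise permutations come from Wagner, Jaber and Samanta [22], who build on scalarsets and data saturation [11]. Small-domain arguments for programs that only copy data go back to Wolper [23]. The analysis in [22] is a fast sufficient test used to reduce the domain. We treat regions as a language of invariants and decide whether that language contains a proof. We do not use their reduction theorem, and we have not implemented our procedure.

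***Invariant Inference.*** Backward search over a well-quasi-order is classical [2]. Applying it to non-monotone systems is *monotonic abstraction*, which Abdulla, Delzanno and Rezine [3] use for doubly-unbounded systems without a general termination guarantee. Padon et al. [16] show that such a search decides invariant inference for languages that induce a well-quasi-order, and that inference of universal invariants is undecidable in general. Sec. 4.2 follows their method. What is new here is its application to the collapse order, the correspondence with regions, and the exact complexity.

***Parameterized Systems with Data.*** For $k=0$, Theorem 3 recovers the decidability [8] and Ackermann-completeness [20] of safety for broadcast protocols. With one datum per token and equality tests, coverability of data nets is decidable [14], and is $\mathbf F_{\omega^\omega}$-complete for unordered data [17]. It is undecidable when tokens carry pairs [13], and for fully connected broadcast networks with two registers per process [6].

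Decidability with arbitrarily many registers is known for weaker communication. Examples are unreliable broadcast of single values [9] and read/write shared registers with unconstrained inputs [1]. Theorem 2 keeps reliable broadcast, agreement and tuple payloads, and restricts the guards instead.

***Proof Techniques.*** The maximal independent set in Lemma 1 is the argument of the Erdős–Rado sunflower lemma [7]. Related orders by homomorphic images are studied in [10]. Decomposing downward-closed sets to bound a backward search follows the ideal view of Lazić and Schmitz [15]. The forward–backward scheme of Sec. 6 is from [5, 21]. To our knowledge, the forest encoding by disequality tests is new.

## A Proofs

### A.1 Length of Bad Sequences

*Proof of Lemma 3.* Let $q_0,q_1,\dots$ be bad. We build lists $\mathcal R_i$ covering every state that is above none of $q_0,\dots,q_{i-1}$.

Put $\mathcal R_0=(R_\top)$. By badness, some template of $\mathcal R_i$ contains $q_i$. Split it by $q_i$ to obtain $\mathcal R_{i+1}$. Lemma 1 preserves the covering property. The ordinals $o(\mathcal R_i)$ strictly decrease, so the sequence is finite.

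Now suppose $q_i$ has at most $(i+1)s$ processes, so that $M\le(s+1)(i+1)s$ at step $i$. Call $|K|+|B|+|\Pi|$ the *size* of a template. Then $R_\top$ has size at most $s(s+1)^s$. A template of size $c$ has at most $c^2$ children, each of size at most $(k+1)(c+(k+1)M)$.

Hence the number of templates in $\mathcal R_i$ and their sizes are at most exponential in a fixed polynomial of $s+i$. By the definition of $o$, there is an absolute constant $a\ge2$ such that

$$\|o(\mathcal R_i)\|\le E(s+i),\qquad\text{where } E(x)=2^{2^{(x+a)^a}}.$$

Since $E(x+1)\le2^{E(x)}$, we get $\|o(\mathcal R_i)\|\le g^i(E(s))$. For both choices of $\beta$, we have $o(\mathcal R_i)<\omega^\beta$ and $\|\omega^\beta\|\le k+1\le E(s)$. Fact 1 gives the bound. ∎

### A.2 Size of the Budget

*Proof of Lemma 5.* We map each ordinal $\alpha<\omega^{\omega^d}$ to a tree $\mathrm{tr}_d(\alpha)$ of height at most $d+1$.

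For $d=0$, it is a root with $\alpha$ leaves. For $d\ge1$, write $\alpha$ in base $\omega^{\omega^{d-1}}$ without leading zeros. The immediate subtrees of $\mathrm{tr}_d(\alpha)$ are the images of the digits under $\mathrm{tr}_{d-1}$, most significant first. Ordinals are compared by their number of digits and then lexicographically, so $\mathrm{tr}_d$ is strictly increasing.

If $\|\alpha\|\le x$, there are at most $x+1$ digits, each of norm at most $x$. So $\mathrm{tr}_k(\alpha)$ has at most $\sum_{j=1}^{k+1}(x+1)^j\le(x+2)^{k+1}$ non-root nodes.

By Fact 1, there is a sequence $\omega^{\omega^k\cdot n}>\alpha_0>\alpha_1>\cdots$ with $\|\alpha_i\|\le n+i$ and with $F_{\omega^k\cdot n}(n)-n$ terms. Write $\alpha_i$ with exactly $n$ digits in base $\omega^{\omega^k}$, and apply $\mathrm{tr}_k$ to each digit. This gives $n$ trees with at most

$$\sigma_i=n(n+i+2)^{k+1}$$

non-root nodes in total.

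Let *block $i$* be the sequence of $\sigma_i$ forests that consist of these $n$ trees, followed by a root with $\sigma_i,\sigma_i-1,\dots,1$ leaves in turn. List $T_*$ and then the blocks in order. This sequence strictly decreases, since $\mathrm{tr}_k$ is strictly increasing and the first root in block $0$ has at most $n+1$ children.

It remains to check the sizes. Since $n\ge3(k+1)$, we have $\sigma_{i+1}/\sigma_i\le(1+1/n)^{k+1}\le e^{1/3}<3/2$. Thus $2\sigma_{i+1}\le2\sigma_i+\sigma_i$. As $z_*=2\sigma_0$, every forest in block $i$ has size at most

$$2\sigma_i\le z_*+\sum_{j<i}\sigma_j .$$

Its position in the sequence exceeds $\sum_{j<i}\sigma_j$, so the sequence meets the size condition in the definition of $h(T_*,z_*)$. Each block is nonempty and $|T_*|\ge n$. Therefore

$$h(T_*,z_*)\ge F_{\omega^k\cdot n}(n)\ge F_{\omega^k\cdot n}(n-1)=F_{\omega^{k+1}}(n-1).\qquad∎$$
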